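# On the Limit Shape of Optimal Supports for Sparse Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse information projection replaces a base distribution by its restriction to the best support of size $k$. We ask what that support looks like when the base is a centered stationary Gaussian on the grid $\mathbb Z^m$. The question amounts to minimizing a Toeplitz determinant over all sets of $k$ lattice points. We find the minimum to surface order, and show that all near-optimal supports converge to one convex body, a sum of segments weighted by the squared Fourier coefficients of the log precision. For the graph Laplacian used in neuroimaging, this body is neither a ball nor a cube: it has a flat facet in every rational direction. Sorting the lattice by a single norm gives nested supports that are asymptotically optimal.

## 1 Introduction

Variables in imaging problems lie on a grid, and are expected to be both sparse and spatially coherent. Koyejo et al. [1] combine these two kinds of knowledge by projecting a smooth base distribution onto the best support of a given size. For brain images, their base is the Gaussian whose precision is the normalized Laplacian of the voxel graph. This construction ranks supports before any data are seen, although no preference among shapes is ever specified. We determine which shape it prefers.

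The ranking is by a determinant, and two lines of work bear on it. Multidimensional strong Szegő theorems [2, 3] give the surface term of a Toeplitz determinant along the dilates of one fixed domain, and finer expansions exist for the planar Laplacian on rectilinear regions [4]. They give no lower bound for arbitrary sets, which may be rough or perforated at every scale. Discrete isoperimetric theorems do cover arbitrary sets. Barber and Erde [5] show that zonotopes are asymptotically optimal for edge boundaries in Cayley graphs of $\mathbb Z^m$. Braides and Chambolle [6] obtain infinite sums of segments for long range pair interactions, and Chambolle et al. [7] derive continuum limits of finite range submodular energies. A log determinant, however, has interactions of every order and range, even for a nearest neighbor precision. To our knowledge, its isoperimetric problem has not been solved before, even for the planar Laplacian.

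Our results for stationary bases are these:

- We find the minimum over all supports to surface order, and the limit shape of all near-optimal supports (Section 2).
- We give an explicit nested sequence of asymptotically optimal supports (Section 2.1).

For Markov bases we go further:

- We show that exact optimizers converge in Hausdorff distance when the field has finite variance (Section 3).
- We compute every facet area of the limit shape, and show that the Laplacian has a facet in every rational direction (Section 3.1).

The method uses two convexity properties of the log determinant, one in the support and one in the log precision. Smoothing either argument can only lower the objective, which reduces rough supports and singular precisions to smooth ones. Proofs are collected in the supplement.

### 1.1 Preliminaries

Fix $m\ge2$ and put $\alpha=1-1/m$. Integrals over the torus $\mathbb T^m$ use normalized measure, $\hat g$ denotes Fourier coefficients, and $\|g\|_*^2=\sum_y\|y\|_1|\hat g(y)|^2$. A stationary precision has the form $\Lambda(x,y)=\hat f(x-y)$ for a *symbol* $f\ge0$. Its principal submatrix on $\mathsf S$ is $\Lambda_{\mathsf S}$. We impose the following throughout.

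**Assumption 1.** *$f=q^se^{\psi}$ with $s\ge0$. Here $\psi$ is real, even and bounded with $\|\psi\|_*<\infty$, and $q\ge0$ is an even trigonometric polynomial with $\int q^{-\kappa}<\infty$ for some $\kappa\in(1/2,1]$.*

**Condition 2.** *The set $\{y:\hat f(y)\ne0\}$ generates $\mathbb Z^m$. Equivalently, $f$ has no nonzero period in $\mathbb T^m$.*

Let $p$ be the density of $\mathcal N(0,\Lambda_\Omega^{-1})$ on a finite box $\Omega$. The objective maximized in [1] is
$$J(\mathsf S)=\log p(x_{\Omega\setminus\mathsf S}=0)=\tfrac12\log\det\Lambda_\Omega-\tfrac{|\Omega|-|\mathsf S|}2\log2\pi-\tfrac12\log\det\Lambda_{\mathsf S}.$$
The box does not affect comparisons between supports of equal size, so we allow all finite $\mathsf S\subset\mathbb Z^m$. With $c=\widehat{\log f}$, define
$$F(\mathsf S)=\log\det\Lambda_{\mathsf S}-c(0)|\mathsf S|,\qquad F_*(k)=\inf_{|\mathsf S|=k}F(\mathsf S).$$
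It is classical that $F$ is submodular. Thus $J$ is supermodular here, contrary to Theorem 8 of [1], and we do not use that theorem.

## 2 Optimal supports for stationary bases

The limit shape is the following Minkowski sum, given with its support function:
$$\mathsf W=\sum_{y\in\mathbb Z^m}\frac{c(y)^2}{4}\,[-y,y],\qquad \tau(\nu)=\frac14\sum_yc(y)^2|y\cdot\nu|.\tag{1}$$
It is a convex body with the origin in its interior. Let $\mathsf W_1$ be its dilate of unit volume, and set $\beta=m\,\mathrm{vol}(\mathsf W)^{1/m}$. For $|\mathsf S|=k$, let $\overline{\mathsf S}=k^{-1/m}(\mathsf S+[0,1)^m)$ be the union of its voxels, rescaled to unit volume.

**Theorem 3.** *As $k\to\infty$,*
$$\inf_{|\mathsf S|=k}\log\det\Lambda_{\mathsf S}=c(0)\,k+(\beta+o(1))\,k^{1-1/m}.$$
*If $|\mathsf S_k|=k$ and $F(\mathsf S_k)\le F_*(k)+o(k^\alpha)$, then there are $z_k\in\mathbb R^m$ with $\mathrm{vol}\big(\overline{\mathsf S}_k\,\triangle\,(z_k+\mathsf W_1)\big)\to0$.*

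Formula (1) also tells a modeler which shapes can be encouraged. A *centered zonoid* is a Hausdorff limit of finite sums of segments centered at the origin.

**Corollary 4.** *All powers $f^t$, $t>0$, have the same limit shape $\mathsf W_1$. The closure of the family of attainable bodies $\mathsf W$ is exactly the family of centered zonoids.*

Replacing the Laplacian by its square therefore changes the smoothness of the prior but not its preferred support. In three dimensions, the attainable shapes stay a positive distance from the octahedron, which is not a zonoid [8, §3.5].

### 2.1 Approximate selection via convex supports

Write $P(\mathsf A)=\int_{\partial\mathsf A}\tau(\nu)$ for the anisotropic perimeter, where $\nu$ is the outer normal. The upper bound in Theorem 3 uses the following version of the formula of Widom and Linnik [2, 3]. We prove it because $\mathsf W$ need not be smooth or polyhedral, and $f$ may vanish.

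**Theorem 5.** *If $\mathsf K$ is a convex body with the origin in its interior, then $L^{1-m}F(L\mathsf K\cap\mathbb Z^m)\to P(\mathsf K)$ as $L\to\infty$.*

**Corollary 6.** *Sort $\mathbb Z^m$ by the norm with unit ball $\mathsf W$, breaking ties lexicographically. The set $\mathsf B_k$ of the first $k$ points satisfies $F(\mathsf B_k)\le(\beta+o(1))k^\alpha$.*

Like the forward selection of [1], this rule can be stopped at any $k$. By Theorem 3, its approximation ratio for $F$ tends to one.

## 3 Optimal supports for Markov bases

Convergence in volume leaves room for long filaments and small distant clusters. For Markov fields of finite variance, exact optimizers have neither.

**Theorem 7.** *Suppose $f$ is a trigonometric polynomial and $\int1/f<\infty$. Then $F_*(k)$ is attained. For any minimizers $\mathsf S_k$, suitable translates of $k^{-1/m}\mathsf S_k$ converge to $\mathsf W_1$ in Hausdorff distance.*

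### 3.1 Facets and the Laplacian base

A *facet* is a face of dimension $m-1$. A direction is *rational* if it is parallel to an integer vector. Standard zonotope geometry applied to (1) describes the boundary of the limit shape.

**Corollary 8.** *For any $f$, the face of $\mathsf W$ with unit normal $\nu$ has area*
$$\frac1{2^{m-1}(m-1)!}\sum_{y_1,\dots,y_{m-1}\in\mathbb Z^m\cap\nu^\perp}|y_1\wedge\dots\wedge y_{m-1}|\prod_{i}c(y_i)^2.\tag{2}$$
*Facets with rational normals carry the entire surface area of $\mathsf W$. In particular, $\mathsf W$ is never an ellipsoid.*

Now let $f_\lambda(\theta)=1-\frac\lambda m\sum_i\cos\theta_i$ with $0<\lambda\le1$. The normalized Laplacian is the case $\lambda=1$.

**Corollary 9.** *Theorem 3 applies to $f_\lambda$, with*
$$c(y)=-\sum_{n\ge1}\frac{\lambda^n}{n}\Pr(X_n=y),$$
*where $X_n$ is simple random walk started at the origin. The body $\mathsf W$ has a facet in every rational direction. Theorem 7 also applies, unless $m=2$ and $\lambda=1$.*

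This covers the three-dimensional base of [1], away from the edge of the brain mask. Two related objectives behave differently. Minimizing the smallest eigenvalue of the same matrix in the plane gives a disc [9]. Finite range ferromagnetic pair energies always give polytopes [10]. The determinant of a nearest neighbor matrix gives infinitely many facets.

## 4 Examples

**Separable bases.** Let $f(\theta)=\prod_ih(\theta_i)$ with $h$ smooth, positive, even and nonconstant. Then $\mathsf W$ is a cube of side $\sigma=\sum_{n\ge1}n\,\widehat{\log h}(n)^2$, and $\beta=m\sigma$. On a lattice cube of side $L$, $\Lambda_{\mathsf S}$ is a Kronecker power, so the one-dimensional strong Szegő theorem gives $F=(m\sigma+o(1))L^{m-1}$. This independently checks the constant in (1).

**The planar Laplacian.** For each primitive $v\in\mathbb Z^2$, the boundary of $\mathsf W$ has two edges parallel to $v$, each of length $|v|\sum_{n\ge1}n\,c(nv)^2>0$. These edges account for its whole length. By Theorem 5 and the equality case of the Wulff inequality, digitized discs and squares both exceed $F_*(k)$ by a constant factor.

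## 5 Conclusion

Sparse information projection of a stationary Gaussian carries an implicit anisotropic perimeter penalty. We computed this penalty and the crystal it selects. Our results concern the prior and give no convergence rate. The effect of data and of a bounded mask remains open, as does Hausdorff convergence for the planar Laplacian.

---

# Supplement: Proofs

## Preliminaries

We use four published results.

- **Lovász [11].** If $G$ is submodular and $G(\emptyset)=0$, then $u\mapsto\int_0^\infty G(\{u>t\})\,dt$ is convex on nonnegative vectors.
- **Kac [12].** If $s_1,\dots,s_n$ are the partial sums of $n$ real numbers in uniformly random order, then $\mathbb E\max(0,s_1,\dots,s_n)=\sum_j\mathbb E[s_j^+]/j$.
- **Aleksandrov [8, §7.5].** Let $\mathsf K$ be a convex body with support function $h_{\mathsf K}$, and let $h$ be continuous on the sphere. The volume of $\bigcap_{|\nu|=1}\{x:x\cdot\nu\le h_{\mathsf K}(\nu)+th(\nu)\}$ has derivative $\int_{\partial\mathsf K}h(\nu)$ at $t=0$.
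- **Figalli, Maggi and Pratelli [13].** There is $b_m>0$ such that every set $\mathsf A$ of finite perimeter and volume $v\in(0,\infty)$ satisfies
$$P(\mathsf A)\ge\beta v^\alpha\Big(1+b_m\inf_z v^{-2}\,\mathrm{vol}\big(\mathsf A\triangle(z+v^{1/m}\mathsf W_1)\big)^2\Big).\tag{3}$$

For $\phi$ real, even, integrable and bounded above, $F_\phi,\tau_\phi,P_\phi$ refer to the symbol $e^\phi$, and $\phi_N$ is the $N$th Fejér mean. Parseval's identity gives
$$\|g\|_*^2=\sum_i\int_{\mathbb T}\int_{\mathbb T^m}\frac{|g(\theta+te_i)-g(\theta)|^2}{|e^{it}-1|^2},$$
so $\|h\circ g\|_*\le\mathrm{Lip}(h)\|g\|_*$. Put $\partial(\mathsf S)=\sum_i|\mathsf S\setminus(\mathsf S+e_i)|$. The function $y\mapsto|\mathsf S\setminus(\mathsf S+y)|$ is even and subadditive, hence at most $\|y\|_1\partial(\mathsf S)$.

**Lemma A.**
*(a) $F_\phi(\mathsf S)$ is convex in $\phi$, and $0\le F_{\phi_N}\le F_\phi$.*
*(b) $F_\phi$ is translation invariant and submodular.*
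*(c) $F_\phi(\mathsf S\cap\mathsf K)\le F_\phi(\mathsf S)$ for every convex set $\mathsf K$.*

*Proof.* (a) Let $k=|\mathsf S|$. Andréief's identity gives $\det\Lambda_{\mathsf S}=\mathbb E\exp\sum_{j\le k}\phi(\theta_j)$, where $(\theta_j)$ has probability density $|\det(e^{ix\cdot\theta_j})_{x\in\mathsf S,\,j\le k}|^2/k!$. Hölder's inequality gives convexity. The density is invariant under a common shift of all $\theta_j$. By Jensen's inequality, convolving $\phi$ with a probability measure therefore cannot increase the determinant. It also preserves $\hat\phi(0)$. Apply this to the Fejér kernel and to the uniform measure.

(b) A ratio of Gram determinants is a squared distance. So for $x\notin\mathsf S$ we have $F_\phi(\mathsf S\cup\{x\})-F_\phi(\mathsf S)=I_\phi(\mathsf S-x)$, where
$$I_\phi(\mathsf A)=\log\min_Q\int|Q|^2e^\phi-\hat\phi(0),\qquad Q=1+\sum_{y\in\mathsf A}a_ye^{iy\cdot\theta}.\tag{4}$$
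This is nonincreasing in $\mathsf A$, which is submodularity.

(c) Suppose the finite set $\mathsf A$ lies in $\{y:y\cdot\nu>0\}$. We may take $\nu$ integral. Then $Q(\theta+t\nu)$ is a polynomial in $e^{it}$ with constant term one, so Jensen's formula gives $\int\log|Q|\ge0$. Jensen's inequality now gives $I_\phi(\mathsf A)\ge0$, as in [14]. Hence deleting a vertex of the convex hull of $\mathsf S$ cannot increase $F_\phi$. While $\mathsf S\not\subset\mathsf K$, some vertex lies outside $\mathsf K$, and we delete it. ∎

The next comparison follows the argument of Laptev and Safarov [15].

**Lemma B.** *Let a symbol $f$ take values in a compact interval on which $h$ is $C^2$. Set*
$$D_h(\mathsf S)=|\mathsf S|\int h(f)-\operatorname{tr}h(\Lambda_{\mathsf S}),\qquad V(\mathsf S)=\sum_y\hat f(y)^2\,|\mathsf S\setminus(\mathsf S+y)|.$$
*Then $\frac12(\min h'')V\le D_h\le\frac12(\max h'')V$, and $V\le\|f\|_*^2\,\partial$.*

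*Proof.* For an orthonormal eigenbasis $v_j$ of $\Lambda_{\mathsf S}$, the probability densities $|\sum_xv_j(x)e^{ix\cdot\theta}|^2$ sum to $|\mathsf S|$. Under the $j$th density, the mean of $f$ is the $j$th eigenvalue. Thus $D_h=\sum_j(\mathbb E_jh(f)-h(\mathbb E_jf))$, and
$$\sum_j\mathrm{Var}_jf=|\mathsf S|\int f^2-\operatorname{tr}\Lambda_{\mathsf S}^2=V.$$
Taylor's theorem gives the first claim. The second follows from the subadditivity noted above. ∎

Since $F=D_{-\log}$, for $\|\phi\|_\infty\le M$ we obtain
$$F_\phi\le C_M\|\phi\|_*^2\,\partial.\tag{5}$$
Now take $\phi=\log f$ for our base. By Condition 2, the frequencies of $\phi$ generate $\mathbb Z^m$, and so do those of $\phi_N$ for large $N$. Then $e^{\phi_N}$ has no nonzero period, so each $e_i$ is a sum of its frequencies. Subadditivity and Lemmas A and B give
$$F\ge F_{\phi_N}\ge C^{-1}\partial.\tag{6}$$

The following lemma controls the zeros of the symbol. Let $r_\delta=\log\frac q{q+\delta^2}\le0$ for $0<\delta\le1$. Let $\mathsf H$ be the set of lexicographically positive lattice vectors, and $\mathsf H_R=\{y\in\mathsf H:|y|\le R\}$. Fix $a$ with $1/(2\kappa)<a<1$.

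**Lemma C.** *(a) $\|r_\delta\|_*\le C\delta^{\kappa-1/2}$. (b) For each $t>0$ there is $C_t$ such that, for all $R\ge0$ and $0<\delta\le1$,*
$$I_{tr_\delta}(\mathsf H_R)\le\gamma_\delta(R):=C_t\min\{\delta^{2\kappa},(1+R)^{-2\kappa a}\}.$$

*Proof.* Since $q\ge0$ has bounded Hessian, $|\nabla q|\le C\sqrt q$.

(a) Put $\xi_\epsilon=\log\frac{q+4\epsilon^2}{q+\epsilon^2}$ and $w=\frac{\epsilon^2}{q+\epsilon^2}$. Then $|\xi_\epsilon|\le3w$, $|\nabla\xi_\epsilon|\le Cw/\epsilon$, and $w^2\le\epsilon^{2\kappa}q^{-\kappa}$. Hence
$$\|\xi_\epsilon\|_*^2\le C\|\xi_\epsilon\|_2\|\nabla\xi_\epsilon\|_2\le C\epsilon^{2\kappa-1}.$$
Now sum the seminorms in $r_\delta=-\sum_{j\ge1}\xi_{2^{-j}\delta}$.

(b) The inequality $\log(1+x)\le x^\kappa/\kappa$ gives $-\int r_\delta\le C\delta^{2\kappa}$. Taking $Q=1$ in (4) proves the first bound. For the second, we may therefore assume that $R$ is large and that $\epsilon:=R^{-a}<\delta$. Set
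$$\chi=t\log\frac{q+\epsilon^2}{q+\delta^2}=t(r_\delta-r_\epsilon),\qquad\text{so that}\quad tr_1\le tr_\delta\le\chi\le0.$$
For a small constant $b>0$ and $\|\eta\|_\infty\le2b\epsilon$,
$$|q(\theta+i\eta)-q(\theta)|\le C|\eta|\sqrt{q(\theta)}+C|\eta|^2\le\tfrac12(q(\theta)+\epsilon^2).$$
So $\chi$ is analytic on this strip and is $O(\log R)$ there.

The function $\chi_{\mathsf H}=\sum_{y\in\mathsf H}\hat\chi(y)e^{iy\cdot\theta}$ is a sum of $m$ terms. The $j$th term averages $\chi$ over $\theta_1,\dots,\theta_{j-1}$ and keeps the positive frequencies in $\theta_j$. Write this last operation as a Cauchy integral over the circle of radius $e^{2b\epsilon}$. On the strip $\|\eta\|_\infty\le b\epsilon$, its kernel has $L^1$ norm $O(\log(1/\epsilon))$. Hence $|\chi_{\mathsf H}|\le C\log^2R$ there.

Let $Q_\infty=e^{-\chi_{\mathsf H}}$. Since $\mathsf H$ is closed under addition, $Q_\infty$ has constant term one and all other frequencies in $\mathsf H$. Shifting contours gives $|\hat Q_\infty(y)|\le\exp(C\log^2R-b\epsilon|y|)$. As $\epsilon R=R^{1-a}$, the truncation $Q$ to $|y|\le R$ satisfies $\|Q-Q_\infty\|_\infty=O(R^{-2})$.

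On the torus, $|Q_\infty|^2=e^{\hat\chi(0)-\chi}$. Therefore
$$\Big(\int|Q|^2e^{tr_\delta}\Big)^{1/2}\le e^{\hat\chi(0)/2}+O(R^{-2}).$$
Since $\hat\chi(0)\ge t\int r_1$, we conclude that
$$I_{tr_\delta}(\mathsf H_R)\le\hat\chi(0)-t\int r_\delta+O(R^{-2})=-t\int r_\epsilon+O(R^{-2})=O(R^{-2\kappa a}).\qquad∎$$

Part (a) shows that $\|\log f\|_*<\infty$, so the sums in (1) converge. The frequencies of $\log f$ span $\mathbb R^m$, so $\mathsf W$ has interior.

For a set function $G$ with $G(\emptyset)=0$, and a bounded, compactly supported Borel function $u\ge0$ on $\mathbb R^m$, define
$$\mathcal E_L[G](u)=L^{1-m}\int_{[0,1)^m}\int_0^\infty G\big(\{x\in\mathbb Z^m:u((x+z)/L)>t\}\big)\,dt\,dz.$$
This is linear and monotone in $G$. The use of such extensions for discrete perimeters follows [7], and the walk expansion below is Kac's method [12].

**Lemma D.** *Let $\phi$ be a real even trigonometric polynomial. As $L\to\infty$:*

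*(a) $\mathcal E_L[F_\phi](u)\to\int\tau_\phi(\nabla u)$, uniformly over smooth $u$ with $\|\nabla u\|_1+\|\nabla^2u\|_1$ at most a given constant.*

*(b) $\mathcal E_L[F_\phi](1_{\mathsf K})\to P_\phi(\mathsf K)$ for every convex body $\mathsf K$.*

*Proof.* For a finite set $\omega\ni0$, put $G_\omega(\mathsf S)=|\{x\in\mathsf S:x+\omega\not\subset\mathsf S\}|$ and $h_\omega(\nu)=\max_{y\in\omega}y\cdot\nu$. Directly from the definition,
$$\mathcal E_L[G_\omega](u)=L\int\max_{y\in\omega}\big(u(x)-u(x+y/L)\big)\,dx\le\mathrm{TV}(u)\sum_{y\in\omega}|y|,\tag{7}$$
where TV is total variation. For smooth $u$, Taylor's theorem shows that this quantity is within $L^{-1}\|\nabla^2u\|_1\sum_{y\in\omega}|y|^2$ of $\int h_\omega(-\nabla u)$. For $u=1_{\mathsf K}$, it tends to $\int_{\partial\mathsf K}h_\omega(\nu)$ by Aleksandrov's lemma.

Adding a constant to $\phi$ changes neither $F_\phi$ nor $\tau_\phi$. So assume that $g=1-e^\phi$ satisfies $0\le g\le\rho<1$. Expanding the logarithm gives $F_\phi=\sum_{n\ge2}D_n/n$, where $D_n=D_h$ for $h(x)=(1-x)^n$. Expanding the trace gives
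$$D_n=\sum_{y_1+\dots+y_n=0}\hat g(y_1)\cdots\hat g(y_n)\,G_\omega,$$
where $\omega$ is the set of partial sums of the $y_i$. Since $\hat g$ decays rapidly, we may pass to the limit term by term. Thus (a) and (b) hold for each $D_n$, with $\tau_\phi$ replaced by $\tau_n=\sum\hat g(y_1)\cdots\hat g(y_n)h_\omega$.

Lemma B gives $0\le D_n\le Cn^2\rho^{n-2}\partial$, and $\partial=\sum_iG_{\{0,e_i\}}$. By (7), the tail of the series in $n$ is small uniformly in $L$ and $u$.

It remains to sum the $\tau_n$. The weights are symmetric in $y_1,\dots,y_n$ and $g$ is even. Kac's identity, followed by symmetrization under $j\leftrightarrow n-j$, yields
$$\frac{\tau_n(\nu)}n=\sum_y(y\cdot\nu)^+\sum_{j=1}^{n-1}\frac{\widehat{g^j}(y)\,\widehat{g^{n-j}}(y)}{nj}=\frac12\sum_y(y\cdot\nu)^+\sum_{j=1}^{n-1}\frac{\widehat{g^j}(y)}j\,\frac{\widehat{g^{n-j}}(y)}{n-j}.$$
Because $\|g^j\|_*\le j\rho^{j-1}\|g\|_*$, the sum over $n$ converges absolutely and uniformly on $|\nu|=1$. Because $\sum_jg^j/j=-\phi$, it equals $\frac12\sum_y(y\cdot\nu)^+\hat\phi(y)^2=\tau_\phi(\nu)$. ∎

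## Optimal supports for stationary bases

**Proof of Theorem 3.** The upper bound is Corollary 6, whose proof below does not use this theorem.

Let $\phi=\log f$ and $L=k^{1/m}$, and let $\mathsf S_k$ be any sets of size $k$ with $F(\mathsf S_k)=O(k^\alpha)$. By (6), the sets $\overline{\mathsf S}_k$ have bounded perimeter. Let $u=1_{\overline{\mathsf S}_k}*\zeta_\delta$, where $\zeta_\delta$ is a standard mollifier of radius $\delta$. Uniformly in $k$,
$$\|\nabla u\|_1\le C,\qquad\|\nabla^2u\|_1\le C/\delta,\qquad\|u-1_{\overline{\mathsf S}_k}\|_1\le C\delta.$$
For fixed $z$, the lattice function
$$x\mapsto u((x+z)/L)=\int1_{\mathsf S_k}\big(x+\lfloor z-Lw\rfloor\big)\,\zeta_\delta(w)\,dw$$
is a finite convex combination of indicators of translates of $\mathsf S_k$. Lovász's theorem, Lemma A and Lemma D(a) give, for fixed $N$ and $\delta$,
$$k^{-\alpha}F(\mathsf S_k)\ \ge\ \mathcal E_L[F](u)\ \ge\ \mathcal E_L[F_{\phi_N}](u)\ =\ \int\tau_{\phi_N}(\nabla u)+o(1).$$

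Also $\tau_{\phi_N}\to\tau$ uniformly on the unit sphere. Letting $N\to\infty$ and $\delta\to0$ slowly enough with $k$, we obtain smooth $u_k$ and positive $\eta_k\to0$ with
$$\|u_k-1_{\overline{\mathsf S}_k}\|_1\le\eta_k^2,\qquad\int_0^1P(\{u_k>t\})\,dt=\int\tau(\nabla u_k)\le k^{-\alpha}F(\mathsf S_k)+o(1).$$
The equality is the coarea formula. Hence for some $t\in[\eta_k,1-\eta_k]$, the set $\mathsf A_k=\{u_k>t\}$ satisfies
$$P(\mathsf A_k)\le k^{-\alpha}F(\mathsf S_k)+o(1).$$
Markov's inequality gives $\mathrm{vol}(\mathsf A_k\triangle\overline{\mathsf S}_k)\le\eta_k$. Applying (3) to $\mathsf A_k$ yields
$$k^{-\alpha}F(\mathsf S_k)\ge\beta\Big(1+b_m\inf_z\mathrm{vol}\big(\overline{\mathsf S}_k\triangle(z+\mathsf W_1)\big)^2\Big)-o(1).$$
Together with the upper bound, this proves both claims. ∎

**Proof of Corollary 4.** Replacing $f$ by $f^t$ replaces $\mathsf W$ by $t^2\mathsf W$. Each $\mathsf W$ is a centered zonoid by (1). Conversely, every centered zonoid is a limit of finite sums $\sum_ja_j[-y_j,y_j]$, where $a_j>0$ and the $y_j$ are pairwise nonparallel integer vectors that include $e_1,\dots,e_m$. Such a sum is the body (1) for $\log f=\sum_j\sqrt{8a_j}\cos(y_j\cdot\theta)$. ∎

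**Proof of Theorem 5.** Put $U(\phi)=\limsup_L\mathcal E_L[F_\phi](1_{\mathsf K})$. By Lemma A, $U$ is convex and nonnegative. Call $\phi$ *good* if $U(t\phi)\le t^2P_\phi(\mathsf K)$ for all $t>0$.

Suppose the functions $\phi^{(n)}$ are good, $\|\phi-\phi^{(n)}\|_*\to0$, and $U(t(\phi-\phi^{(n)}))\to0$ for every $t>0$. Then $\phi$ is good. Indeed, convexity gives
$$U(t\phi)\le\frac{t^2}{1-\epsilon}P_{\phi^{(n)}}(\mathsf K)+\epsilon\,U\big(t(\phi-\phi^{(n)})/\epsilon\big),$$
and we let $n\to\infty$ and then $\epsilon\to0$.

Trigonometric polynomials are good by Lemma D(b). Using Fejér means and (5), every bounded $\phi$ with $\|\phi\|_*<\infty$ is good. In particular, $\log f-sr_\delta$ is good.

To remove $r_\delta$, build the set $\mathbb Z^m\cap(L\mathsf K-z)$ in decreasing lexicographic order. If $x+z$ is at distance $R$ from the boundary of $L\mathsf K$, the points preceding $x$ include $x+\mathsf H_R$. By (4) and Lemma C(b), adding $x$ increases $F_{tr_\delta}$ by at most $\gamma_\delta(R)$. Average over $z$ and apply the coarea formula. Inner parallel bodies have no more surface area than $L\mathsf K$, so
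$$U(tr_\delta)\le\mathrm{area}(\partial\mathsf K)\int_0^\infty\gamma_\delta(R)\,dR.$$
Since $2\kappa a>1$, this tends to zero with $\delta$. With Lemma C(a), it follows that $\phi=\log f$ is good.

In the other direction, Lemmas A and D give $\liminf_L\mathcal E_L[F](1_{\mathsf K})\ge P_{\phi_N}(\mathsf K)$ for every $N$. Thus $\mathcal E_L[F](1_{\mathsf K})\to P(\mathsf K)$.

Finally, for a constant $C$ and all $z\in[0,1)^m$,
$$(L-C)\mathsf K-z\ \subset\ L\mathsf K\ \subset\ (L+C)\mathsf K-z.$$
By Lemma A(c), the values of $F$ on the lattice points of these three sets are in the same order. Averaging over $z$ completes the proof. ∎

**Proof of Corollary 6.** Let the $k$th point $x_k$ have norm $L$, so that $k\sim L^m\mathrm{vol}(\mathsf W)$. Take the interior of $L\mathsf W$ together with those boundary points that are lexicographically at most $x_k$. This set is convex, and its lattice points are $\mathsf B_k$. Lemma A(c) and Theorem 5 give $F(\mathsf B_k)\le(1+o(1))L^{m-1}P(\mathsf W)$. Now use $P(\mathsf W)=m\,\mathrm{vol}(\mathsf W)$. ∎

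## Optimal supports for Markov bases

We first show that a large support can absorb extra points at a cost much smaller than that of a separate cluster.

**Lemma E.** *For each $\epsilon>0$ there are $j_0$ and $\eta>0$ such that $F_*(n+j)\le F_*(n)+\epsilon j^\alpha$ whenever $j_0\le j\le\eta n$.*

*Proof.* Fix an integer $M\ge2$ with $\beta(M^\alpha-(M-1)^\alpha)<\epsilon/2$. Choose $\mathsf A$ of size $n$ with $F(\mathsf A)\le F_*(n)+1$, and let $\mathsf B=\mathsf B_{Mj}$. By (6), $\partial(\mathsf A)=O(n^\alpha)$ and $\partial(\mathsf B)=O(j^\alpha)$. Points of $\mathsf B$ have length $O((Mj)^{1/m})$, so
$$\frac1n\sum_{x\in\mathsf A}|(\mathsf B+x)\setminus\mathsf A|=\frac1n\sum_{y\in\mathsf B}|(\mathsf A+y)\setminus\mathsf A|\le C(Mj)^{1+1/m}n^{-1/m}\le j$$
when $\eta$ is small. Thus some translate of $\mathsf B$ has at most $j$ points outside $\mathsf A$.

Slide this translate in steps of $e_1$. The number of points outside $\mathsf A$ changes by at most $\partial(\mathsf B)$ per step, and eventually equals $Mj$. Hence some translate $\mathsf B'$ has $j'=|\mathsf B'\setminus\mathsf A|\in[j-O(j^\alpha),j]$. By submodularity, Theorem 3 and Corollary 6,
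$$F(\mathsf A\cup\mathsf B')\le F(\mathsf A)+F(\mathsf B)-F_*(Mj-j')\le F_*(n)+(\epsilon/2+o(1))j^\alpha,$$
where $o(1)$ refers to $j\to\infty$. Adding a disjoint translate of $\mathsf B_{j-j'}$ costs only $O(j^{\alpha^2})=o(j^\alpha)$. ∎

**Proof of Theorem 7.** Join distinct points $x,y$ when $\hat f(x-y)\neq0$, and let $R$ be the greatest edge length. Then $F$ is additive over connected components. It therefore takes finitely many values on sets of size $k$, and minimizers exist.

Minimizers are connected. Otherwise, split one into two nonempty parts with no edge between them. By Condition 2, we can translate one part along edges until it first meets the other. One step earlier, the parts are disjoint and adjacent. Fischer's inequality is strict when the off-diagonal block is nonzero, so this set has smaller $F$.

For $Q$ as in (4), we have $1=|\int Q|^2\le\int|Q|^2f\cdot\int1/f$. The minimum in (4) is also at most $\int f$. So adding or deleting a point changes $F$ by at most a constant $C_0$.

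We now use a discrete form of the density argument from geometric measure theory. Let $z_k$ be as in Theorem 3. Let $v(r)$ count the points of $\mathsf S_k$ at distance more than $r$ from $k^{1/m}(z_k+\mathsf W_1)$. Then $v(\sqrt m)=o(k)$.

For $r\ge\sqrt m$, split $\mathsf S_k$ into $\mathsf A,\mathsf T,\mathsf O$ according to whether this distance lies in $[0,r]$, $(r,r+R]$ or $(r+R,\infty)$. No edge joins $\mathsf A$ to $\mathsf O$, so
$$F_*(k)\ge F(\mathsf A)+F(\mathsf T\cup\mathsf O)-2C_0|\mathsf T|\ge F_*(k-v(r))+F_*(v(r))-2C_0|\mathsf T|.$$
Apply Lemma E with $\epsilon=\beta/4$, enlarging $j_0$ so that $F_*(j)\ge\beta j^\alpha/2$ for $j\ge j_0$. For large $k$, whenever $v(r)\ge j_0$,
$$v(r)-v(r+R)=|\mathsf T|\ge\frac{\beta}{8C_0}\,v(r)^\alpha.$$
By concavity, $v^{1/m}$ drops by at least $\beta/(8mC_0)$ in each such step. Hence $v(r)<j_0$ for some $r=o(k^{1/m})$, and connectedness gives $v(r+j_0R)=0$. So every point of $k^{-1/m}\mathsf S_k$ is within $o(1)$ of $z_k+\mathsf W_1$.

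Conversely, a ball of fixed radius centered in $z_k+\mathsf W_1$ meets that body in a volume bounded below independently of its center. By Theorem 3, for large $k$ every such ball meets $\overline{\mathsf S}_k$. ∎

**Proof of Corollary 8.** Truncate (1) to $|y|\le N$. The face of this zonotope with normal $\nu$ is a translate of the sum of its segments orthogonal to $\nu$. The volume formula for zonotopes gives its area as (2), restricted to $|y_i|\le N$. Thus the surface area measures of the truncations are supported on rational directions and increase with $N$. Surface area measures are weakly continuous under Hausdorff convergence [8, §4.2], so their increasing limit is the surface area measure of $\mathsf W$. ∎

**Proof of Corollary 9.** On $[-\pi,\pi]^m$ we have $f_\lambda\asymp1-\lambda+|\theta|^2$. So Assumption 1 holds with $q=f_\lambda$, $s=1$ and $\kappa=3/4$, and $1/f_\lambda$ is integrable unless $m=2$ and $\lambda=1$. Condition 2 holds because each $e_i$ is a frequency. Expanding the logarithm gives the stated $c(y)$, which is strictly negative for every $y$. If $\nu$ is rational, then $\nu^\perp$ contains $m-1$ independent lattice vectors, so (2) is positive. ∎
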